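\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\CondG}{CondG}

\begin{document}
\title{A short convergence proof for the\\ alternating conditional gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating conditional gradient method of D\'iaz Mill\'an, Ferreira and Prudente is a version of alternating projections in which one or both projections are computed inexactly by the Frank--Wolfe algorithm. Its iterates converge to a common point of two convex sets or, if there is none, to a pair of nearest points. We derive the four cases of this result from one elementary fact: two alternating sequences converge to a pair of nearest points whenever their Frank--Wolfe gaps are summable. Each case then takes a few lines, under the original conditions on the forcing parameters. In one case the starting point of the inner Frank--Wolfe iterations, originally left free, turns out to matter. We prove that case for the usual warm start, and for arbitrary starts in a range of parameters larger than the one reached by the original argument. A planar example shows that it is false with no restriction at all.
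\end{abstract}

\noindent{\bf Keywords:} Convex feasibility, best approximation pair, Frank--Wolfe gap, relative error criterion.

\noindent{\bf AMS:} 65K05, 90C25.

\section{Introduction}
Given nonempty closed convex sets $A,B\subset\R^n$, with $A$ compact, we consider the problem
\begin{equation}\label{eq:prob}
\mbox{find } (a,b)\in A\times B \mbox{ such that } \|a-b\|=\dist(A,B).
\end{equation}
We call its solutions {\it best pairs}. If the sets meet, the best pairs are the pairs $(a,a)$ with $a\in A\cap B$, and \eqref{eq:prob} is the {\it convex feasibility problem}. Projecting alternately onto the two sets goes back to von Neumann \cite{vN}, and Cheney and Goldstein \cite{CG} showed that this solves \eqref{eq:prob}; see also \cite{BB93}. D\'iaz Mill\'an, Ferreira and Prudente \cite{DFP} replaced the projections by runs of the {\it conditional gradient (CondG) method} \cite{FW}, stopped by a relative error test. Their {\it ACondG-1} method does so for $A$ only, and their {\it ACondG-2} method for both sets. Their main result is that the iterates converge to a best pair. It is proved in four separate parts \cite[Theorems 8--11]{DFP}, according to the method and to whether the sets meet.

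Our purpose is to give one short proof of all four parts. We compare the iterates with a best pair from the outset, and obtain a single inequality in which the inexactness enters only through the Frank--Wolfe gaps. This inequality gives convergence when the gaps are summable. For disjoint sets summability is immediate from the hypotheses, and for intersecting sets it follows from the same inequality.

Most of the original analysis is thereby avoided. We do not estimate the distance between exact and inexact projections, prove beforehand that successive iterates in each set approach each other, or identify cluster points as fixed points of $P_AP_B$. Thus \cite[Lemma 2 and Corollary 7]{DFP} are not needed, nor are the results of \cite{CG,BB94} used there. Apart from compactness, the only background fact we use is the obtuse angle property of a projection.

One of the four statements has to be made precise. In \cite{DFP} the CondG method may start anywhere in the set, whereas later papers \cite{AFP,DFU} start it at the previous iterate, which we call the {\it warm start}. We prove Theorems 8, 9 and 11 of \cite{DFP} for arbitrary starts. Theorem 10, on ACondG-2 for intersecting sets, is false in that generality, as we show by an example. We prove it with no further hypothesis for the warm start. For arbitrary starts we prove it under the inequality that the original proof uses implicitly, and also for all convergent forcing sequences satisfying the original conditions.

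The ingredients of the proof have clear precedents. Comparison with a best pair through firm nonexpansiveness is a classical way to treat {\it exact} alternating projections. The version closest to ours is that of Braun, Pokutta and Weismantel \cite[Proposition 2.1]{BPW}, and Lemmas~\ref{le:basic} and~\ref{le:conv} reduce to their argument when the gaps vanish. The inexact form of firm nonexpansiveness behind Lemma~\ref{le:basic} appears in D\'iaz Mill\'an, Ferreira and Ugon \cite[Proposition 3]{DFU}, who apply it to a Douglas--Rachford method for intersecting sets. The last step of Lemma~\ref{le:conv} is the usual quasi-Fej\'er argument \cite{Com}. Absorbing relative errors into a descent term is familiar from proximal methods \cite{SS} and is also done in \cite{DFP,DFU}. Lemma~\ref{le:gap} is a shortened form of a computation in \cite[Lemma 6]{DFP}. What we add is the reduction of all four theorems to the summability of the gaps, together with the correction just described. Everything we use is proved below.

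Section~\ref{sec:pre} contains the convergence argument, and section~\ref{sec:condg} bounds the gap left by the CondG method. Sections~\ref{sec:one} and~\ref{sec:two} deduce the theorems for ACondG-1 and ACondG-2. The example is in section~\ref{sec:ex}, and section~\ref{sec:end} has closing comments.

\bigskip
\noindent{\bf Notation.} The space $\R^n$ carries the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $P_C(v)$ for the point of $C$ nearest to $v$, and $\dist(A,B):=\inf\{\|x-y\|: x\in A,\ y\in B\}$. All statements about \cite{DFP} refer to its arXiv version of December 2019.

\section{Preliminaries}\label{sec:pre}
Let $C\subset\R^n$ be nonempty, closed and convex. The {\it Frank--Wolfe gap} of $w\in C$, regarded as an approximation of $P_C(v)$, is
$$
g_C(v,w):=\sup_{z\in C}\,\langle v-w,\,z-w\rangle\ \geq 0.
$$
The obtuse angle property says that $g_C(v,w)=0$ for $w=P_C(v)$. It holds because, for $z\in C$, the function $\tau\mapsto\|w+\tau(z-w)-v\|^2$ attains its minimum over $[0,1]$ at $0$, and so has a nonnegative derivative there.

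A best pair exists, since the distance to $B$ attains its minimum on the compact set $A$. Every best pair $(a,b)$ satisfies $a=P_A(b)$ and $b=P_B(a)$.

In this section $(x^k)_{k\geq0}\subset A$ and $(y^k)_{k\geq1}\subset B$ are any sequences for which the numbers
$$
\epsilon_k:=2g_B(x^k,y^{k+1})+2g_A(y^{k+1},x^{k+1})
$$
are finite.

\begin{lemma}\label{le:basic}
Let $(a,b)$ be a best pair and $d:=a-b$. Then, for all $k\geq0$,
\begin{equation}\label{eq:basic}
\|x^{k+1}-a\|^2+\|x^k-y^{k+1}-d\|^2+\|x^{k+1}-y^{k+1}-d\|^2\leq\|x^k-a\|^2+\epsilon_k.
\end{equation}
\end{lemma}
\begin{proof}
Put $p:=x^k-a$, $r:=y^{k+1}-b$ and $p^+:=x^{k+1}-a$. We have $\langle y^{k+1}-x^k,r\rangle\leq g_B(x^k,y^{k+1})$ because $b\in B$, and $\langle a-b,r\rangle\leq0$ because $b=P_B(a)$. Adding these gives
$$
\|r\|^2+\|p-r\|^2-\|p\|^2=2\langle r-p,r\rangle\leq2g_B(x^k,y^{k+1}).
$$
With the roles of the two sets exchanged, the same argument gives
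$$
\|p^+\|^2+\|p^+-r\|^2-\|r\|^2\leq2g_A(y^{k+1},x^{k+1}).
$$
The sum of the two inequalities is \eqref{eq:basic}.
\end{proof}

\begin{lemma}\label{le:conv}
If $\sum_k\epsilon_k<\infty$, then $(x^k,y^k)$ converges to a best pair.
\end{lemma}
\begin{proof}
Fix a best pair $(a,b)$. Summing \eqref{eq:basic} over $k$ shows that $x^k-y^k\to d=a-b$. Let $x^*\in A$ be a cluster point of $(x^k)$. Then $y^*:=x^*-d$ is a cluster point of $(y^k)$, so $y^*\in B$ and $(x^*,y^*)$ is a best pair. Applying \eqref{eq:basic} to this pair, we get
$$
\limsup_{k\to\infty}\|x^k-x^*\|^2\leq\|x^j-x^*\|^2+\sum_{i\geq j}\epsilon_i\qquad\mbox{for every } j.
$$
The right-hand side tends to zero along a subsequence. Hence $x^k\to x^*$, and so $y^k\to y^*$.
\end{proof}

When the sets meet, \eqref{eq:basic} also turns a relative bound on the gaps into summability. From now on we write
$$
s_k:=\|x^k-y^k\|^2,\qquad t_k:=\|x^k-y^{k+1}\|^2.
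$$

\begin{corollary}\label{co:rel}
Let $A\cap B\neq\varnothing$. Suppose that there are $q\in[0,1)$ and numbers $m_k\geq0$ such that
\begin{equation}\label{eq:rel}
\epsilon_k\leq q\,(t_k+s_{k+1})+m_k-m_{k+1}\qquad\mbox{for all large } k.
\end{equation}
Then $(x^k)$ and $(y^k)$ converge to the same point of $A\cap B$.
\end{corollary}
\begin{proof}
For $a=b\in A\cap B$, inequality \eqref{eq:basic} reads $t_k+s_{k+1}\leq\|x^k-a\|^2-\|x^{k+1}-a\|^2+\epsilon_k$. Substituting this in \eqref{eq:rel} gives $(1-q)\epsilon_k\leq M_k-M_{k+1}$ for large $k$, where $M_k:=q\|x^k-a\|^2+m_k\geq0$. Thus $\sum_k\epsilon_k<\infty$, and Lemma~\ref{le:conv} applies.
\end{proof}

\section{The CondG method and its gap}\label{sec:condg}
We recall the inner procedure of \cite{DFP}. Let $C$ be compact and convex, $u\in C$ and $v\in\R^n$. A {\it tolerance function} with {\it forcing parameters} $\gamma,\theta,\lambda\geq0$ is any function $\varphi$ on $(\R^n)^3$ such that
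\begin{equation}\label{eq:phi}
0\leq\varphi(u,v,w)\leq\gamma\|v-u\|^2+\theta\|w-v\|^2+\lambda\|w-u\|^2.
\end{equation}

\begin{algo}[$w^+:=\CondG_C(\varphi,u,v)$]\leavevmode
\begin{description}
\item[Step 0.] Choose a starting point $w\in C$.
\item[Step 1.] Find $z\in C$ with $\langle v-w,z-w\rangle=g_C(v,w)$.
\item[Step 2.] If $g_C(v,w)\leq\varphi(u,v,w)$, return $w^+:=w$.
\item[Step 3.] Replace $w$ by $w+\min\{1,\,g_C(v,w)/\|z-w\|^2\}\,(z-w)$ and repeat from Step 1.
\end{description}
\end{algo}

The {\it warm start} is the choice $w=u$ in Step 0. Step 3 moves to the point of the segment $[w,z]$ nearest to $v$, so the warm start guarantees
\begin{equation}\label{eq:warm}
\|w^+-v\|\leq\|u-v\|.
\end{equation}
Starting points are arbitrary below unless we say otherwise. The next lemma is needed only for intersecting sets.

\begin{lemma}\label{le:gap}
Let $\lambda<1/2$ and $w^+=\CondG_C(\varphi,u,v)$. Then
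\begin{equation}\label{eq:gap}
2g_C(v,w^+)\leq\alpha\|v-u\|^2+\beta\|w^+-v\|^2,\qquad
\alpha:=\frac{2\gamma+2\lambda}{1-2\lambda},\quad\beta:=\frac{2\theta-2\lambda}{1-2\lambda}.
\end{equation}
Moreover, each of the bounds
\begin{equation}\label{eq:coef}
\alpha\leq2\gamma+4\lambda,\qquad\beta\leq2\theta,\qquad\alpha+\beta\leq2\gamma+2\theta+2\lambda
\end{equation}
holds whenever its right-hand side is at most $1$.
\end{lemma}
\begin{proof}
Put $g:=g_C(v,w^+)$, $s:=\|v-u\|^2$ and $t:=\|w^+-v\|^2$. Since $u\in C$,
$$
\|w^+-u\|^2=s-t+2\langle v-w^+,u-w^+\rangle\leq s-t+2g.
$$
Step 2 and \eqref{eq:phi} therefore give $g\leq\gamma s+\theta t+\lambda(s-t+2g)$, which rearranges to \eqref{eq:gap}. Each bound in \eqref{eq:coef} has the form $(c-2\lambda)/(1-2\lambda)\leq c$, and this is true for $c\leq1$.
\end{proof}

In the next two sections $\varphi_k$ is a tolerance function with forcing parameters $\gamma_k,\theta_k,\lambda_k$, and $\alpha_k,\beta_k$ are the corresponding coefficients in \eqref{eq:gap}. Both outer methods stop if an iterate lies in $A\cap B$, in which case \eqref{eq:prob} is solved. As in \cite{DFP}, we therefore study the runs that generate infinite sequences.

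\section{The ACondG method with one inexact projection}\label{sec:one}
Here the projection onto $B$ is exact, and $B$ may be unbounded.

\begin{algo}[ACondG-1]
Given $x^0\in A$, compute for $k=0,1,\ldots$
$$
y^{k+1}:=P_B(x^k),\qquad x^{k+1}:=\CondG_A(\varphi_k,x^k,y^{k+1}).
$$
\end{algo}

The gap of the first step vanishes, so $\epsilon_k=2g_A(y^{k+1},x^{k+1})$.

\subsection{ACondG-1 for intersecting sets}
\begin{theorem}[{\cite[Theorem 8]{DFP}}]\label{th:1a}
Let $A\cap B\neq\varnothing$. Suppose that there are constants $\bar\theta,\sigma$ with $\theta_k\leq\bar\theta<1/2$ and $2\gamma_k+4\lambda_k<\sigma<1$ for all $k$. Then $(x^k)$ and $(y^k)$ converge to the same point of $A\cap B$.
\end{theorem}
\begin{proof}
Lemma~\ref{le:gap} gives $\epsilon_k\leq\sigma t_k+2\bar\theta s_{k+1}$. Apply Corollary~\ref{co:rel} with $q=\max\{\sigma,2\bar\theta\}$ and $m_k=0$.
\end{proof}

\subsection{ACondG-1 for disjoint sets}
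For disjoint sets the forcing parameters are required to satisfy
\begin{equation}\label{eq:sum}
\sum_k(\gamma_k+\theta_k+\lambda_k)<\infty.
\end{equation}
The further assumptions $A\cap B=\varnothing$ and $\lambda_k<1/2$ made in \cite{DFP} will not be needed.

\begin{theorem}[{\cite[Theorem 9]{DFP}}]\label{th:1b}
Under \eqref{eq:sum}, $x^k\to x^*\in A$ and $y^k\to y^*\in B$, where $\|x^*-y^*\|=\dist(A,B)$.
\end{theorem}
\begin{proof}
Since $A$ is bounded and $\|y^{k+1}-x^k\|\leq\|y^1-x^k\|$, the set of all iterates has finite diameter $\omega$. The stopping test and \eqref{eq:phi} give $\epsilon_k\leq2\omega^2(\gamma_k+\theta_k+\lambda_k)$. Apply Lemma~\ref{le:conv}.
\end{proof}

\section{The ACondG method with two inexact projections}\label{sec:two}
Now both $A$ and $B$ are compact.

\begin{algo}[ACondG-2]
Given $x^0\in A$ and $y^0\in B$, compute for $k=0,1,\ldots$
$$
y^{k+1}:=\CondG_B(\varphi_k,y^k,x^k),\qquad x^{k+1}:=\CondG_A(\varphi_k,x^k,y^{k+1}).
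$$
\end{algo}

\subsection{ACondG-2 for intersecting sets}
The hypothesis of \cite{DFP} is that, for some constants $\bar\theta,\sigma,\rho$ and all $k$,
\begin{equation}\label{eq:par}
\theta_k\leq\bar\theta<1/4,\qquad2\gamma_k+4\lambda_k<\sigma<1,\qquad2\gamma_k+2\theta_k+2\lambda_k<\rho<1.
\end{equation}

\begin{theorem}[{cf.\ \cite[Theorem 10]{DFP}}]\label{th:2a}
Let $A\cap B\neq\varnothing$ and assume \eqref{eq:par}. Then $(x^k)$ and $(y^k)$ converge to the same point of $A\cap B$ in each of the following cases:
\begin{itemize}
\item[(i)] the CondG method uses the warm start;
\item[(ii)] the starts are arbitrary, and $2\gamma_k+3\lambda_k\leq1/2$ for all $k$;
\item[(iii)] the starts are arbitrary, and $(\gamma_k)$ and $(\lambda_k)$ converge (for instance, they are constant or monotone).
\end{itemize}
\end{theorem}
\begin{proof}
By \eqref{eq:coef} we have $0\leq\alpha_k\leq1$, $\beta_k\leq2\bar\theta$ and $\alpha_k+\beta_k\leq\rho$. Applying \eqref{eq:gap} to both steps gives
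\begin{equation}\label{eq:two}
\epsilon_k\leq\alpha_ks_k+(\alpha_k+\beta_k)t_k+\beta_ks_{k+1}.
\end{equation}
In case (i), \eqref{eq:warm} gives $s_{k+1}\leq t_k\leq s_k$. Hence
$$
\epsilon_k\leq\rho(t_k+s_{k+1})+\alpha_k(s_k-s_{k+1})\leq\rho(t_k+s_{k+1})+s_k-s_{k+1},
$$
and Corollary~\ref{co:rel} applies with $m_k=s_k$.

In the other cases take $m_k=\alpha_ks_k$, so that \eqref{eq:two} gives
$$
\epsilon_k\leq\rho t_k+(\alpha_{k+1}+\beta_k)s_{k+1}+m_k-m_{k+1}.
$$
By Corollary~\ref{co:rel}, it suffices that $L:=\limsup_k(\alpha_{k+1}+\beta_k)<1$. The condition in (ii) is equivalent to $\alpha_k\leq1/2$, and gives $L\leq1/2+2\bar\theta<1$. In case (iii) the sequence $(\alpha_k)$ converges, since $\lambda_k<1/4$, and so $L\leq\rho<1$.
\end{proof}

\begin{remark}
Case (ii) is the range covered by the original proof. The passage from (26) to (27) in \cite{DFP} uses $\alpha_k\leq1/2$, which does not follow from \eqref{eq:par}. The experiments in \cite{DFP} begin with $2\gamma_0+3\lambda_0\approx0.8$, outside that range. Their forcing sequences are nonincreasing, so case (iii) covers them.
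\end{remark}

\subsection{ACondG-2 for disjoint sets}
\begin{theorem}[{\cite[Theorem 11]{DFP}}]\label{th:2b}
Under \eqref{eq:sum}, $x^k\to x^*\in A$ and $y^k\to y^*\in B$, where $\|x^*-y^*\|=\dist(A,B)$.
\end{theorem}
\begin{proof}
Let $\omega$ be the diameter of $A\cup B$. The stopping test and \eqref{eq:phi} give $\epsilon_k\leq4\omega^2(\gamma_k+\theta_k+\lambda_k)$. Apply Lemma~\ref{le:conv}.
\end{proof}

\section{A numerical counterexample}\label{sec:ex}
We show that, with arbitrary starts, \eqref{eq:par} alone does not make ACondG-2 converge for intersecting sets. In $\R^2$ take
$$
x^0=(2,0),\qquad x^1=(3,1),\qquad y^0=(0,0),\qquad y^1=(-1,0),\qquad c=(0,7),
$$
and let $A:=\conv\{c,x^0,x^1\}$ and $B:=\conv\{c,y^0,y^1\}$. The first coordinate is positive on $A\setminus\{c\}$ and nonpositive on $B$, so $A\cap B=\{c\}$. Let $\varphi_k$ be the right-hand side of \eqref{eq:phi}, with
$$
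(\gamma_k,\theta_k,\lambda_k)=\begin{cases}(0.24,\ 0.24,\ 0),&k\mbox{ even},\\(0.48,\ 0,\ 0),&k\mbox{ odd}.\end{cases}
$$
Then \eqref{eq:par} holds with $\bar\theta=0.24$ and $\sigma=\rho=0.97$. Consider the following four calls $\CondG_C(\varphi_k,u,v)$, each started at the indicated point $w$. All values are exact.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|cc|ccc|cc|l|}\hline
$k$&$C$&$u$&$v$&$w$&$\langle v-w,c-w\rangle$&$\langle v-w,u-w\rangle$&$\varphi_k(u,v,w)$\\\hline
even&$B$&$y^0$&$x^0$&$y^1$&$3$&$3$&$0.24\,(4+9)=3.12$\\
even&$A$&$x^0$&$y^1$&$x^1$&$6$&$5$&$0.24\,(9+17)=6.24$\\
odd&$B$&$y^1$&$x^1$&$y^0$&$7$&$-3$&$0.48\cdot17=8.16$\\
odd&$A$&$x^1$&$y^0$&$x^0$&$4$&$-2$&$0.48\cdot10=4.8$\\\hline
\end{tabular}
\end{center}

In each row $C$ is the triangle with vertices $c,u,w$, so $g_C(v,w)$ is the maximum of $0$ and the two inner products. This is less than $\varphi_k(u,v,w)$, and the call returns $w$ at once. Repeating the four calls gives a run of ACondG-2 with $x^{k+2}=x^k$ and $y^{k+2}=y^k$ for all $k$. No iterate lies in $A\cap B$, and neither sequence converges.

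\section{Conclusions}\label{sec:end}
Both ACondG methods converge because their Frank--Wolfe gaps are summable, whether or not the sets meet. The conditions on the forcing parameters serve only to secure this. The proofs use nothing about the CondG method except the feasibility of its output, its stopping test and, in Theorem~\ref{th:2a}(i), the descent property \eqref{eq:warm}. They therefore apply unchanged to any inner solver with these properties.

\begin{thebibliography}{99}
\bibitem{AFP} A.~A. Aguiar, O.~P. Ferreira and L.~F. Prudente. Subgradient method with feasible inexact projections for constrained convex optimization problems. arXiv:2006.08770, 2020.

\bibitem{BB93} H.~H. Bauschke and J.~M. Borwein. On the convergence of von Neumann's alternating projection algorithm for two sets. {\it Set-Valued Anal.}, 1:185--212, 1993.

\bibitem{BB94} H.~H. Bauschke and J.~M. Borwein. Dykstra's alternating projection algorithm for two sets. {\it J. Approx. Theory}, 79:418--443, 1994.

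\bibitem{BPW} G. Braun, S. Pokutta and R. Weismantel. Alternating linear minimization: revisiting von Neumann's alternating projections. arXiv:2212.02933.

\bibitem{CG} W. Cheney and A.~A. Goldstein. Proximity maps for convex sets. {\it Proc. Amer. Math. Soc.}, 10:448--450, 1959.

\bibitem{Com} P.~L. Combettes. Quasi-Fej\'erian analysis of some optimization algorithms. In {\it Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications}, pages 115--152. Elsevier, 2001.

\bibitem{DFP} R. D\'iaz Mill\'an, O.~P. Ferreira and L.~F. Prudente. Alternating conditional gradient method for convex feasibility problems. arXiv:1912.04247, December 2019.

\bibitem{DFU} R. D\'iaz Mill\'an, O.~P. Ferreira and J. Ugon. Approximate Douglas--Rachford algorithm for two-sets convex feasibility problems. arXiv:2105.13005, 2021.

\bibitem{FW} M. Frank and P. Wolfe. An algorithm for quadratic programming. {\it Naval Res. Logist. Quart.}, 3:95--110, 1956.

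\bibitem{SS} M.~V. Solodov and B.~F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. {\it Set-Valued Anal.}, 7:323--345, 1999.

\bibitem{vN} J. von Neumann. {\it Functional Operators II: The Geometry of Orthogonal Spaces}. Princeton University Press, 1950.
\end{thebibliography}
\end{document}
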